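# The maximal order of interpolatory-type methods with memory for solving generalized equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a generalized equation in $\mathbb R^N$ whose single-valued part is of Hölder class $C^s$ and whose solution map has the Aubin property. Each step evaluates the function and its first $p\ge1$ derivatives at one point, and earlier evaluations may be reused. For all $N$, $p$ and $s>p+1$ we construct a locally convergent method of Q-order $\rho(N,p,s)>p+1$, and we prove that no deterministic method of interpolatory type can guarantee a higher order. The number $\rho$ is the root of an equation whose coefficients come from successive collisions of multiple points. If $s\le 2p+2$ or $N=1$, the restriction to interpolatory type is unnecessary.

*Keywords and phrases.* Generalized equations, Aubin continuity, methods with memory, maximal order, Hermite interpolation, fat points.

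*2020 Mathematics Subject Classification.* Primary: 65H10, 65Y20. Secondary: 49J53, 41A63, 14C20.

RESUMEN. Determinamos el orden máximo de los métodos deterministas de tipo interpolatorio con memoria que usan $p\ge1$ derivadas para resolver ecuaciones generalizadas en $\mathbb R^N$, bajo la propiedad de Aubin y regularidad $C^s$ con $s>p+1$.

## 1. Introduction

We ask how fast one can approximate a solution $x^*$ of

$$0\in F(x)+G(x), \tag{1.1}$$

where $F$ is a smooth map from $\mathbb R^N$ to a Banach space $Y$ and $G$ is set-valued.

Geoffroy and Piétrus [10] and Argyros [1] studied the method

$$0\in F(x_n)+\nabla F(x_n)(x_{n+1}-x_n)+\tfrac12\nabla^2F(x_n)(x_{n+1}-x_n)^2+G(x_{n+1}). \tag{1.2}$$

It has order $2+\alpha$ when $\nabla^2F$ is $\alpha$-Hölder. Roubal and Valdman [12] treat the same setting with a Halley-type scheme. The order of (1.2) stops at three however smooth $F$ is, and the method discards all earlier evaluations. What order is possible if they are kept?

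For one scalar equation the answer is classical. With $p$ derivatives per step, Hermite interpolation gives orders approaching $p+2$ (Traub [13]), and this bound cannot be exceeded (Brent, Winograd and Wolfe [3]). For $N\ge2$, Woźniakowski [14] showed that memory gives no gain without assumptions on the position of the earlier points. Cassel [4] proposes multivariate schemes but leaves their parameters undetermined, and the recent barriers of Castro Marín [5] concern methods without memory. We know of no published determination of the order carried by multivariate Hermite data in general position.

Let $F\in C^s$ with $s>p+1$. In Section 2 we define, by a finite computation in linear algebra, exponents $\varepsilon_1,\dots,\varepsilon_K\ge0$ with sum $s$. Let $\rho=\rho(N,p,s)$ be the positive root of

$$\sum_{k=1}^K\varepsilon_k\rho^{-k}=1. \tag{1.3}$$

We prove three results.

* Hermite data at distances $r_1,\dots,r_K$ from a point, in generic directions and with $r_k\le r_{k+1}^{p+1}$ small, determine the value there with an uncertainty of exact order $\prod r_k^{\varepsilon_k}$ (Corollary 3.3).
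* Under the Aubin property, a method of the form
$$0\in P_n(z_n)+G(z_n),\qquad x_n=z_n+t_nw_n \tag{1.4}$$
converges locally with Q-order $\rho$ (Theorem 3.1). Here $P_n$ is a polynomial fitted to the data at $x_{n-1},\dots,x_{n-K}$.
* No deterministic method of interpolatory type can guarantee a higher order (Theorem 4.2). This class consists of the methods whose iterates are, up to a constant, as accurate as the data allow. If $s\le2p+2$ or $N=1$, the conclusion holds for all deterministic methods. In the other cases we leave open whether a method outside the class can be faster.

The exponents are irregular. In the plane, for large $s$, they begin

$$2,0,2,0,0,2,0,0,0,1,0,0,1,\dots\quad(p=1),\qquad 3,0,3,0,0,2,0,0,3,\dots\quad(p=2).$$

They arise from letting multiple points collide one after another. Such collisions are studied in algebraic geometry by Evain [8] and Galuppi [9], and the use of leading forms is dual to the least interpolation of de Boor and Ron [2]. Our main observation is that this iterated limit already gives the true error at the finite rates at which iterates coalesce.

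Two further ideas are borrowed. Keeping points in general position comes from multivariate secant methods [11]. Building a hard problem by successive invisible perturbations comes from [3] and [14]. Throughout, arithmetic is exact and only evaluations of $F$ and its derivatives are counted.

Section 2 contains the algebraic construction and Section 3 the convergence analysis. Section 4 treats maximality and examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $U(x,r)$ for a closed ball. Fix an integer $p\ge1$ and a real number $s>p$. Put $m=p+1$, and let $\ell$ be the largest integer smaller than $s$.

The norm $\|g\|_s$ of $C^s$ is the maximum of the sup norms of $g,\nabla g,\dots,\nabla^\ell g$ and the $(s-\ell)$-Hölder constant of $\nabla^\ell g$. The *jet* of $g$ at $y$ consists of the $\kappa=\binom{N+p}{N}$ values $\partial^\beta g(y)$, $|\beta|\le p$. If the jet vanishes, $g$ is *flat* at $y$.

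The uncertainty left at $z$ by the jets at $x_0,\dots,x_{n-1}$ is

$$\mathcal R(z;x_0,\dots,x_{n-1})=\sup\{|g(z)|:\ g\colon\mathbb R^N\to\mathbb R,\ \|g\|_s\le1,\ g\text{ flat at }x_0,\dots,x_{n-1}\}.$$

This quantity is at most $1$, is $1$-Lipschitz in $z$, and is positive away from the $x_j$. If $s>m$, it is at most $|z-x_j|^m$ for each $j$.

**Definition 2.1.** *A set-valued map $\Psi$ from $Y$ to $\mathbb R^N$ has the Aubin property at $(0,x^*)$ with constant $M$ if $x^*\in\Psi(0)$ and, for some $\gamma>0$,*

$$\operatorname{dist}(x,\Psi(y'))\le M\|y-y'\|\quad\text{for } y,y'\in U(0,\gamma),\ x\in\Psi(y)\cap U(x^*,\gamma).$$

**Lemma 2.2** (Dontchev and Hager [6]). *Let $T$ be a closed-valued map on a complete metric space, and let $0\le\lambda<1$. Suppose that $\operatorname{dist}(\xi,T(\xi))<r(1-\lambda)$, and that $\operatorname{dist}(x,T(z'))\le\lambda\operatorname{dist}(z,z')$ for $z,z'\in U(\xi,r)$ and $x\in T(z)\cap U(\xi,r)$. Then $T$ has a fixed point in $U(\xi,r)$.*

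Our hypotheses are:

(A1) $F$ is of class $C^s$ on a closed ball $V$ centered at $x^*$;

(A2) $G$ has closed graph;

(A3) the map $(F+G)^{-1}$, with values in $V$, has the Aubin property at $(0,x^*)$ with constant $M$.

**Remark 2.3.** In [1] the Aubin property is imposed on the quadratic model at $x^*$. By the Lyusternik–Graves theorem [7], this is equivalent to (A3), up to the value of $M$. The solution need not be isolated.

We now define the exponents. Let $\mathcal P$ be the polynomials in $N$ variables, $\mathcal P_d$ those of degree at most $d$, and $H_d$ the forms of degree $d$. The component of $g$ in $H_d$ is $g_d$. The *leading form* of $g\ne0$ is its nonzero component of highest degree.

Let $v_1,v_2,\dots$ be generic vectors. This means that their coordinates are independent indeterminates, and scalars are taken in the field that they generate.

**Definition 2.4.** *Put $J_0=\mathcal P$, $d_0=0$ and $\lambda_0(g)=g(0)$. For $k\ge1$ put*

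$$L_k=\{g\in J_{k-1}: g\text{ is flat at }v_k\},\qquad d_k=\min\{\deg g:\ g\in L_k,\ \lambda_{k-1}(g)\ne0\}.$$

*Let $J_k$ be the homogeneous ideal spanned by the leading forms of elements of $L_k$. Let $\lambda_k$ be the linear functional on $J_k$ that vanishes on forms of degree other than $d_k$ and satisfies*

$$\lambda_k(g_{d_k})=\lambda_{k-1}(g)\qquad(g\in L_k\cap\mathcal P_{d_k}).$$

To see that $d_k$ exists, take a form $h\in J_{k-1}$ with $\lambda_{k-1}(h)\ne0$ and a linear form $\psi$ with $\psi(v_k)=1$. Then $h(1-\psi)^m$ lies in $L_k$ and has the same value under $\lambda_{k-1}$. Hence

$$d_{k-1}\le d_k\le d_{k-1}+m. \tag{2.1}$$

The minimality of $d_k$ makes $\lambda_k$ well defined. Induction on $k$ gives

$$\lambda_k(\psi h)=0\quad\text{for every } h\in J_k \text{ and every linear form }\psi. \tag{2.2}$$

Let $a_k$ be the least degree of a nonzero form in $J_k$. Clearly $a_k\ge a_{k-1}$. The next lemma confines the construction to a band of $m$ consecutive degrees, and all later estimates depend on this.

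**Lemma 2.5.** *For $k\ge1$:*

(i) *$J_k$ has codimension $k\kappa$ and contains $H_j$ for every $j\ge a_{k-1}+m$;*

(ii) *$a_k\le d_k\le a_k+p$.*

*In particular, $d_k\to\infty$.*

*Proof.* We use induction. Put $a=a_{k-1}$. Choose $0\ne f\in J_{k-1}\cap H_a$ independently of $v_k$, with $\lambda_{k-1}(f)=0$ if possible. Since $f(v_k)\ne0$, for every polynomial $h$ there is $q\in\mathcal P_p$ such that $h-fq$ is flat at $v_k$.

Thus $L_k$ has codimension $\kappa$ in $J_{k-1}$, and passing to leading forms preserves codimension. If $h\in H_j$ with $j\ge a+m$, then $h\in J_{k-1}$, and $h$ is the leading form of $h-fq\in L_k$. This proves (i).

The inequality $a_k\le d_k$ is clear. Suppose that $\lambda_{k-1}(f)=0$, and take a form $h$ with $\lambda_{k-1}(h)\neq0$. By (2.2), $\lambda_{k-1}(h-fq)\ne0$. So $d_k\le\max\{d_{k-1},a+p\}=a+p\le a_k+p$.

Otherwise $f$ spans $J_{k-1}\cap H_a$ and $d_{k-1}=a$. As $f$ is not flat at $v_k$, we have $a_k\ge a+1$. Now (2.1) gives $d_k\le a+m\le a_k+p$.

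Finally, (i) forces $a_k\to\infty$. ∎

Let $K$ be the first index with $d_K\ge s$, so that $d_{K-1}\le\ell<d_K$. The exponents in (1.3) are

$$\varepsilon_k=d_k-d_{k-1}\quad(k<K),\qquad \varepsilon_K=s-d_{K-1}. \tag{2.3}$$

**Lemma 2.6.** *We have $d_k=m$ for $1\le k\le N$, and $d_k=2m$ for $N<k<\binom{N+2}{2}$.*

*Proof.* The elements of $L_1\cap\mathcal P_m$ are the polynomials $h(x-v_1)$ with $h\in H_m$. So $a_1=d_1=m$ and $\lambda_1(h)=(-1)^mh(v_1)$.

A form of degree $m$ is flat at $v$ exactly when it is invariant under translation by $v$. The forms of degree $m$ that are flat at $v_2,\dots,v_N$ are therefore the multiples of $\psi^m$, where $\psi\neq0$ is a linear form vanishing at these vectors. Since $\psi(v_1)\ne0$, we get $d_N=m$.

Let $g\in L_{N+1}\cap\mathcal P_{2m}$ and write $g_m=c\psi^m$. Then

$$g(tv_{N+1})=c\,\psi(v_{N+1})^m\,t^m(1-t)^m.$$

Hence $\lambda_N(g)$ is a fixed nonzero multiple of $g_{2m}(v_{N+1})$. With (2.1), this gives $d_{N+1}=2m$. Also $H_{2m}\subset J_{N+1}$ by Lemma 2.5.

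For $k<\binom{N+2}2$ there is a nonzero quadratic form, independent of $v_{N+1}$, that vanishes at $v_{N+2},\dots,v_k$. Its $m$-th power is flat at these vectors and nonzero at $v_{N+1}$. So $d_k=2m$. ∎

It follows that $\rho=s$ for $s\le m$. By (2.1), $m<\rho<m+1$ for $s>m$.

We finally pass to real vectors. Give $\mathcal P$ the Euclidean norm $\|\cdot\|$ of the coefficients. Let $\pi_k$ be the orthogonal projection onto $J_k$; it preserves each $H_j$.

The projection keeps the leading form of every element of $L_k$. It therefore maps $L_k\cap\mathcal P_d$ bijectively onto $J_k\cap\mathcal P_d$. Write the inverse as $h\mapsto h+\Phi_kh$, and put $\mu_k(h)=\lambda_{k-1}(h+\Phi_kh)$. Then:

(B1) $\Phi_k$ strictly lowers degrees and takes values in $J_k^\perp\subset\mathcal P_{a_k+p}$;

(B2) $\mu_k$ vanishes in degrees below $d_k$ and equals $\lambda_k$ in degree $d_k$.

We need these objects only for $k\le K$ and in degrees at most $D=\ell+m$. Their matrices are rational in $v=(v_1,\dots,v_K)$. We also choose rationally a form $h$ with $\lambda_{K-1}(h)=1$, and generalized inverses of the maps that send $g\in J_{k-1}\cap\mathcal P_d$ to its jet at $v_k$, for $d\le D$.

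Let $\Pi(v)$ be a nonzero polynomial divisible by $|v_K|^2$, by all the denominators, and by the numerators of minors that certify all the ranks involved. For real $v$ with $\Pi(v)\ne0$, the construction in $\mathcal P_D$ has the generic dimensions and degrees. Moreover, if

$$\Gamma\ge2,\qquad |v_k|\le\Gamma\quad(1\le k\le K),\qquad|\Pi(v)|\ge1/\Gamma, \tag{2.4}$$

then all these matrices, as well as $\|h\|$ and $1/|v_K|$, are bounded by a fixed power of $\Gamma$.

## 3. Local convergence analysis of method (1.4)

In this section $s>m$. Choose a $K$-periodic sequence of vectors $w_n$ with $1\le|w_n|\le2$ and $\Pi(w_{n-1},\dots,w_{n-K})\ne0$ for all $n$. Almost every choice works. For parameters $\theta,\zeta\in(0,1)$ put

$$t_n=\theta\,\zeta^{\rho^n}.$$

Given a starting guess $z_0$, set $z_1=\dots=z_{K-1}=z_0$. For every $n\ge0$, the jet of $F$ is evaluated at $x_n=z_n+t_nw_n$.

For $n\ge K$ and a scalar function $f$, minimize over $P\in\mathcal P_\ell$ the expression

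$$\|P(z_{n-1}+\cdot)\|^2+\sum_{k=1}^K\sum_{|\beta|\le p}t_{n-k}^{2|\beta|-2s}\,|\partial^\beta(P-f)(x_{n-k})|^2. \tag{3.1}$$

The minimizer is unique and depends linearly on the jets of $f$. The same linear formula, applied to the jets of $F$, defines the $Y$-valued polynomial $P_n$. Let $z_n$ be a solution of $0\in P_n(z)+G(z)$ nearest to $z_{n-1}$.

**Theorem 3.1.** *Let $s>p+1$ and assume* (A1)–(A3). *Take $\theta$ sufficiently small, and then $\zeta$ sufficiently small. For every $z_0$ in some ball around $x^*$, method (1.4) is well defined and converges to a solution $\bar x$ of (1.1), with*

$$t_n/2\le|x_n-\bar x|\le3t_n. \tag{3.2}$$

*In particular,*

$$|x_{n+1}-\bar x|\le 3\cdot2^\rho\,\theta^{1-\rho}\,|x_n-\bar x|^\rho\qquad(n\ge0).$$

The proof rests on the following two-sided estimate.

**Proposition 3.2.** *There is $E=E(N,p,s)$ with the following property. Let $v$ satisfy (2.4), and let the positive numbers $r_k$ satisfy*

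$$r_k\le\Gamma r_{k+1}^m\quad(k<K),\qquad r_K\le\Gamma^{-E}.$$

*Put $y_k=r_kv_k$ and $\omega=\prod_{k=1}^Kr_k^{\varepsilon_k}$.*

(a) *Suppose that $Q\in\mathcal P_\ell$, $\|Q\|\le1$, and $|\partial^\beta Q(y_k)|\le r_k^{s-|\beta|}$ for $|\beta|\le p$ and $k\le K$. Then $|Q(0)|\le\Gamma^E\omega$.*

(b) *There is a smooth function $g$, supported in $|x|<|y_K|/2$ and flat at $y_1,\dots,y_K$, with $\|g\|_s\le1$ and $g(0)\ge\Gamma^{-E}\omega$.*

*Proof.* We write $A\lesssim B$ if $A\le\Gamma^CB$ with $C=C(N,p,s)$. The number $E$ is chosen last, larger than the finitely many exponents that occur. Put $(S_rQ)(x)=Q(rx)$ and $\omega_k=\prod_{j\le k}r_j^{\varepsilon_j}$.

We treat two cases together:

* $Q$ is as in (a), and $\nu=1$;
* $Q\in\mathcal P_D$ is flat at $y_1,\dots,y_{K-1}$, and $\nu=0$.

We claim that for $0\le k<K$, with $R=r_{k+1}$ and $h=\pi_kS_RQ$,

$$\|S_RQ-h\|+\left|\frac{R^{d_k}Q(0)}{\omega_k}-\lambda_k(h)\right|\lesssim R^p\|h\|+\nu R^s. \tag{3.3}$$

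For $k=0$ the left side is zero. Assume (3.3) for $k-1$, and put $r=r_k$ and $h=\pi_{k-1}S_rQ$.

*Adding the point $y_k$.* The entries of the jet of $S_rQ$ at $v_k$ are at most $\nu r^s$ in absolute value. So the jet of $h$ at $v_k$ is $\lesssim r^p\|h\|+\nu r^s$. The generalized inverse of the jet map gives $g\in L_k$ with

$$\|h-g\|\lesssim r^p\|h\|+\nu r^s.$$

Put $h'=\pi_kS_rQ$. Then $\|h'-\pi_kg\|$ obeys the same bound. Since $g=\pi_kg+\Phi_k\pi_kg$, we obtain

$$\|S_rQ-h'-\Phi_kh'\|+\left|\frac{r^{d_{k-1}}Q(0)}{\omega_{k-1}}-\mu_k(h')\right|\lesssim r^p\|h'\|+\nu r^s. \tag{3.4}$$

This is first obtained with $\|h\|$ on the right. That version gives $\|h\|\lesssim\|h'\|+r^p\|h\|+\nu r^s$, and since $r$ is small, $\|h\|$ may be replaced by $\|h'\|$. When $\nu=1$, the derivation of (3.4) also applies to $k=K$.

*Passing to the next scale.* Let $k<K$. Put $R=r_{k+1}$ and $\eta=r/R$, so that $\eta\le\Gamma R^p\le1$. Put $h''=S_{1/\eta}h'=\pi_kS_RQ$. Since $J_k$ has no forms of degree below $a_k$, we have $\|h'\|\le\eta^{a_k}\|h''\|$. Consequently

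$$\eta^{-j}\big(r^p\|h'\|+\nu r^s\big)\le R^p\|h''\|+\nu R^s, \tag{3.5}$$

provided that $j\le a_k+p$ and, if $\nu=1$, also $j\le\ell$.

The polynomial $S_rQ-h'-\Phi_kh'$ lies in $J_k^\perp$, so by (B1) its degree meets these conditions. The number $d_k$ meets them too, by Lemma 2.5(ii) and because $k<K$. Furthermore, (B1) and (B2) give

$$\|S_{1/\eta}\Phi_kh'\|+|\eta^{-d_k}\mu_k(h')-\lambda_k(h'')|\lesssim\eta\|h''\|\lesssim R^p\|h''\|. \tag{3.6}$$

Apply $S_{1/\eta}$ to the polynomial in (3.4), and multiply the second term of (3.4) by $\eta^{-d_k}$. Since $\eta^{-d_k}r^{d_{k-1}}/\omega_{k-1}=R^{d_k}/\omega_k$, estimates (3.5) and (3.6) yield (3.3) for $k$.

*Proof of* (a). Use (3.4) with $k=K$. We have $\deg h'\le\ell<d_K$, so $\mu_K(h')=0$. Also $\|h'\|\le r_K^{a_K}$ and $a_K+p\ge d_K\ge s$. Hence

$$|Q(0)|\lesssim\omega_{K-1}r_K^{s-d_{K-1}}=\omega.$$

*Proof of* (b). Put $R=r_K$. The polynomials of the case $\nu=0$ form a subspace of codimension at most $(K-1)\kappa$ in $\mathcal P_D$. By Lemma 2.5, $J_{K-1}\cap\mathcal P_D$ has codimension exactly $(K-1)\kappa$. By (3.3), the map $Q\mapsto\pi_{K-1}S_RQ$ from the first space to the second is injective. It is therefore onto.

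Choose $Q$ whose image $h$ satisfies $\lambda_{K-1}(h)=1$ and $\|h\|\lesssim1$. Then (3.3) gives

$$\|S_RQ\|\lesssim1,\qquad Q(0)\ge\tfrac12\,\omega_{K-1}R^{-d_{K-1}}.$$

Fix a smooth $\chi$ supported in $|x|<1/2$ with $\chi(0)=1$. The function $R^sQ(x)\chi(x/|y_K|)$ has the required support and flatness, and its value at $0$ is at least $\omega/2$. By scaling, its $C^s$ norm is $\lesssim1$. Normalizing it completes the proof. ∎

*Proof of Theorem 3.1.* Choose $c\in(0,1/6]$ and $\Gamma$ so that (2.4) holds whenever, for some $n$, $|v_k-w_{n-k}|\le3c$ for all $k$. By (1.3) and $\sum\varepsilon_k=s$,

$$\prod_{k=1}^Kt_{n-k}^{\varepsilon_k}=\theta^{s-1}t_n.$$

Since $\rho>m$, for any fixed $\theta$ and small $\zeta$ we have

$$t_{n+1}\le t_n^m\le t_n/4,\qquad t_0\le\Gamma^{-E},\qquad U(x^*,3t_0)\subset V\cap U(x^*,\gamma).$$

Let $\Sigma=(F+G)^{-1}(0)$, which is closed, and let $|z_0-x^*|\le ct_{K-1}$. We prove by induction that

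$$\operatorname{dist}(z_n,\Sigma)\le ct_n,\qquad|z_n-z_{n-1}|\le2ct_{n-1}. \tag{3.7}$$

This is clear for $1\le n<K$. Let $n\ge K$, and let $z$ belong to $U_n=U(z_{n-1},2ct_{n-1})$. Then $|z-z_{n-k}|\le3ct_{n-k}$. So Proposition 3.2 applies with origin $z$, with $r_k=t_{n-k}$ and $v_k=(x_{n-k}-z)/t_{n-k}$. All the points involved lie in $U(x^*,3t_0)$. Below, $C$ is independent of $n$, $\theta$ and $\zeta$.

Let $f=\varphi\circ F$, where $\varphi\in Y^*$ and $\|\varphi\|\le1$. Let $P^z$ be the Taylor polynomial of $f$ of degree $\ell$ at $z$. Expression (3.1) is at most $C$ at $P^z$, hence also at its minimizer $P=\varphi\circ P_n$. Proposition 3.2(a), applied to a fixed multiple of $(P-P^z)(z+\cdot)$, gives

$$|P(z)-f(z)|\le C\theta^{s-1}t_n.$$

The bound on (3.1) also gives $|\nabla(P-f)(x_{n-1})|\le Ct_{n-1}^{s-1}$, and it bounds the second derivatives of $P-f$. Taking the supremum over $\varphi$, we find that $\Delta=F-P_n$ satisfies

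$$\|\Delta\|\le C\theta^{s-1}t_n,\qquad\|\nabla\Delta\|\le Ct_{n-1}\qquad\text{on }U_n. \tag{3.8}$$

Fix $\theta$ with $MC\theta^{s-1}\le c$. Take $\zeta$ so small that, in addition, $MCt_0\le1/2$ and $Ct_0\le\gamma$.

Choose $\xi\in\Sigma$ with $|\xi-z_{n-1}|\le r:=ct_{n-1}$, and put $T(z)=(F+G)^{-1}(\Delta(z))$. We have $U(\xi,r)\subset U_n$ and $\operatorname{dist}(\xi,T(\xi))\le ct_n\le r/4$. By (A3) and (3.8), Lemma 2.2 applies with $\lambda=1/2$.

A fixed point of $T$ solves $0\in P_n(z)+G(z)$. The solution set of this inclusion is closed, so $z_n$ exists and lies in $U_n$. Since $z_n\in(F+G)^{-1}(\Delta(z_n))$, hypothesis (A3) gives $\operatorname{dist}(z_n,\Sigma)\le ct_n$. This proves (3.7).

Thus $z_n$ converges to some $\bar x\in\Sigma$, and $|z_n-\bar x|\le3ct_n\le t_n/2$. This gives (3.2). The last assertion follows from $t_{n+1}=\theta^{1-\rho}t_n^\rho$. ∎

**Corollary 3.3.** *Under the hypotheses of Proposition 3.2, there is $E'=E'(N,p,s)$ such that*

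$$\Gamma^{-E'}\omega\le\mathcal R(0;y_1,\dots,y_K)\le\Gamma^{E'}\omega.$$

*Proof.* The lower bound is part (b). If $\|g\|_s\le1$ and $g$ is flat at the $y_k$, then its Taylor polynomial at $0$, divided by a fixed power of $\Gamma$, satisfies the hypotheses of part (a). ∎

**Remark 3.4.** Replacing $P_n$ by its Taylor polynomial of degree $m$ at $z_{n-1}$ changes it by $O(t_{n-1}^{m+1})$ on $U_n$, and changes its gradient by $O(t_{n-1}^m)$. Since $\rho<m+1$, estimate (3.8) survives for small $\zeta$. For $p=1$ the subproblem is then quadratic, as in (1.2), and convergence is superquadratic although no second derivative is evaluated.

## 4. Maximality of the order

Ordinary equations suffice for the lower bounds. For $0<\delta\le1/2$, let $\mathcal F_\delta$ consist of the maps $F(x)=x-f(x)$ with $f\colon\mathbb R^N\to\mathbb R^N$ and $\|f\|_s\le\delta$, and let $G=0$. Each such $F$ has a unique zero $x^*$, with $|x^*|\le\delta$, and satisfies (A1)–(A3) with uniform constants.

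**Definition 4.1.** *A method is a sequence of deterministic rules, the $n$-th of which gives $x_n$ from the jets of $F$ at $x_0,\dots,x_{n-1}$. It is of interpolatory type on $\mathcal F_\delta$ if there are $B$ and $n_0$ such that*

$$|x_n-x^*|\le B\,\mathcal R(x^*;x_0,\dots,x_{n-1})\qquad(F\in\mathcal F_\delta,\ n\ge n_0). \tag{4.1}$$

For example, let $x_n$ be the zero of any $\tilde F\in\mathcal F_{1/2}$ that matches the data. Then $|x_n-x^*|\le2|(\tilde F-F)(x^*)|$, so (4.1) holds with $B=2$. The same argument covers all interpolants for which $\|\tilde F-F\|_s$ and the Lipschitz constant of $\tilde F^{-1}$ are uniformly bounded.

Write $s=im+\sigma$ with $i\ge0$ an integer and $0<\sigma\le m$. Let $\tau>1$ be the root of

$$m\sum_{l=0}^{i-1}\tau^{-1-lN}+\sigma\,\tau^{-1-iN}=1. \tag{4.2}$$

**Theorem 4.2.**

(a) *Let $s>p+1$. For every method of interpolatory type on $\mathcal F_\delta$, there are $F\in\mathcal F_\delta$ and $A>0$ such that*

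$$|x_n-x^*|\ge\exp(-A\rho^n)\qquad(n\ge0).$$

(b) *Let $s>p+1$. With suitable parameters and $z_0=0$, method (1.4) is of interpolatory type on $\mathcal F_\delta$ for small $\delta$. Hence $\rho$ is the maximal order in this class.*

(c) *Let $s>p$. For an arbitrary method, the conclusion of* (a) *holds with $\tau$ in place of $\rho$. If $s\le2p+2$ or $N=1$, then $\tau=\rho$.*

*Proof.* Parts (a) and (c) use the same construction. Start with $F_0(x)=x$. Given $F_n\in\mathcal F_\delta$ with zero $\xi_n$, let $x_0,\dots,x_n$ be the points that the method produces on $F_n$. Put

$$R_n=\mathcal R(\xi_n;x_0,\dots,x_{n-1}),\qquad u_n=\delta\,8^{-n-2}R_n.$$

We shall choose a point $\xi_{n+1}$ with

$$|\xi_{n+1}-\xi_n|\le u_n,\qquad|\xi_{n+1}-x_n|\ge u_n/2. \tag{4.3}$$

Take $g$ flat at $x_0,\dots,x_{n-1}$ with $\|g\|_s\le1$ and $g(\xi_n)\ge R_n/2$. Then $g(\xi_{n+1})\ge R_n/4$. Define

$$F_{n+1}=F_n-\frac{g}{g(\xi_{n+1})}\,F_n(\xi_{n+1}).$$

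This map vanishes at $\xi_{n+1}$ and produces the same points $x_0,\dots,x_n$. Since $|F_n(\xi_{n+1})|\le2u_n$, we have $\|F_{n+1}-F_n\|_s\le\delta\,8^{-n-1}$. So all the maps stay in $\mathcal F_\delta$.

Next, $R_{n+1}\le R_n+u_n\le2R_n$, so $u_{n+1}\le u_n/4$. Therefore

$$|\xi_j-\xi_{n+1}|\le u_n/3,\qquad|\xi_j-x_n|\ge u_n/6\qquad(j>n). \tag{4.4}$$

In particular every $R_n$ is positive. The limit $F\in\mathcal F_\delta$ produces the whole sequence $(x_n)$. Its zero $x^*=\lim\xi_n$ satisfies

$$|x_n-x^*|\ge u_n/6. \tag{4.5}$$

We shall also use the following fact. Suppose that $b_n\ge0$ and $b_n\le\sum_kc_kb_{n-k}+Cn$ for large $n$, where the finitely many $c_k\ge0$ satisfy $\sum_kc_kt^{-k}=1$ for some $t>1$. Then $b_n=O(t^n)$. Indeed, $\max_{j\le n}b_jt^{-j}$ grows by at most $Cnt^{-n}$ at step $n$.

*Proof of* (a). For $n<n_0$ choose any point satisfying (4.3). For $n\ge n_0$, inequality (4.1) applied to $F_n$ gives $|x_n-\xi_n|\le BR_n$. The points allowed by (4.3) include a ball of radius $u_n/4$. So the vector

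$$\hat v_n=(x_n-\xi_{n+1})/R_n$$

can be chosen freely in a ball of radius $\delta\,8^{-n-2}/4$ contained in $U(0,B+1)$.

Consider at most $K$ polynomials of bounded degree and norm one. Every ball of radius $\varrho\le1$ in $U(0,B+1)$ contains a point at which all of them have absolute value at least $c\varrho^C$. Indeed, their product has norm bounded below, so it reaches such a value on the ball, and each factor is bounded above.

Let $\Pi_{n,j}$ be the polynomial obtained from $\Pi$ by substituting $\hat v_n,\dots,\hat v_{n-j+1}$ for its last $j$ vector variables, where $j\le\min\{K,n-n_0+1\}$. One coefficient of $\Pi_{n,j}$ is a polynomial in $\hat v_n$ of norm at least $c\|\Pi_{n-1,j-1}\|$. We can therefore choose $\hat v_n$ so that

$$\|\Pi_{n,j}\|\ge e^{-C(n+1)}\|\Pi_{n-1,j-1}\|$$

for all such $j\ge1$ at once. After $K$ steps this gives, with a new constant,

$$|\Pi(\hat v_{n-1},\dots,\hat v_{n-K})|\ge e^{-Cn}\qquad(n\ge n_0+K). \tag{4.6}$$

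For $n\ge n_0$ we also have

$$R_{n+1}\le|x_n-\xi_{n+1}|^m\le(B+1)^mR_n^m. \tag{4.7}$$

If $\inf R_n>0$, then (4.5) finishes the proof. Otherwise (4.7) shows that $R_n\to0$ doubly exponentially.

In that case take $\xi_n$ as origin, and put $r_k=R_{n-k}$ and $v_k=(x_{n-k}-\xi_n)/r_k$. Then

$$|v_k-\hat v_{n-k}|\le R_{n-k+1}/R_{n-k}\le CR_{n-k}.$$

By (4.6) and (4.7), the hypotheses of Proposition 3.2 hold for large $n$ with $\Gamma=e^{C'n}$.

By (4.4), the points $x_j$ with $j<n-K$ are at distance at least $u_{n-K-1}/6$ from $\xi_n$. For large $n$ this exceeds $|y_K|\le CR_{n-K-1}^m$. The function of Proposition 3.2(b) is thus flat at all of $x_0,\dots,x_{n-1}$, and

$$R_n\ge e^{-Cn}\prod_{k=1}^KR_{n-k}^{\varepsilon_k}.$$

The fact above gives $-\log R_n=O(\rho^n)$. Now (4.5) proves (a).

*Proof of* (b). The constants in Theorem 3.1 are uniform on $\mathcal F_{1/2}$. So the theorem applies with $z_0=0$ throughout $\mathcal F_\delta$ when $\delta\le ct_{K-1}$.

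For $n\ge K$, use Proposition 3.2(b) with origin $x^*$ and $r_k=t_{n-k}$. By (3.2), the older points lie outside the support. Hence

$$\mathcal R(x^*;x_0,\dots,x_{n-1})\ge\Gamma^{-E}\theta^{s-1}t_n.$$

Together with (3.2), this gives (4.1).

*Proof of* (c). Let $\psi_n$ be an affine function with unit gradient that vanishes at the $x_j$ with $\max\{0,n-N+1\}\le j\le n$. Choose $\xi_{n+1}=\xi_n\pm u_n\nabla\psi_n$ so that $|\psi_n(\xi_{n+1})|\ge u_n$. Then (4.3) holds, and (4.4) gives

$$|x_j-\xi_n|\ge|\psi_j(\xi_n)|\ge u_j/2\qquad(j<n).$$

For $n>iN$ put $u=u_{n-1-iN}$ and consider

$$g(x)=u^\sigma\chi\big((x-\xi_n)/u\big)\prod_{l=0}^{i-1}\psi_{n-1-lN}(x)^m.$$

Here any $\psi_j$ with $|\psi_j(\xi_n)|>u$ is replaced by the constant $u$; its zeros lie outside the support in any case.

The function $g$ is flat at $x_0,\dots,x_{n-1}$, and $\|g\|_s\le C$ by scaling. Therefore

$$R_n\ge c\,u_{n-1-iN}^\sigma\prod_{l=0}^{i-1}u_{n-1-lN}^m.$$

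By (4.2), $-\log u_n=O(\tau^n)$, and (4.5) gives the bound.

For $s\le2m$, equations (1.3) and (4.2) coincide by Lemma 2.6. For $N=1$ they coincide because $J_k=(x^{km})$ and $d_k=km$. ∎

**Remark 4.3.** With $p=2$ and $s=2+\alpha$, $0<\alpha\le1$, part (c) shows that no deterministic method, with or without memory, improves the order found in [1] and [10]. Memory raises the order exactly when $s>p+1$. For $N=1$ and $s\to\infty$, the order $\rho$ tends to the value $p+2$ of [3].

In the plane the exponents can be found by counting. Write $x_+=\max\{x,0\}$.

**Proposition 4.4.** *Let $N=2$ and $j_k(d)=\dim(J_k\cap H_d)$, so that $j_0(d)=d+1$. Given $j_{k-1}$, put $b_l=\min\{d:j_{k-1}(d)>l\}$. Then*

$$j_k(d)=j_{k-1}(d)-\#\{0\le l<m:\ b_l\le d<b_l+m-l\},$$

$$d_k=d_{k-1}+\big(m+1-j_{k-1}(d_{k-1})\big)_+.$$

*Proof.* In a homogeneous ideal in two variables, the dimensions of the nonzero components increase strictly. Hence $b_{l+1}\le b_l+1$.

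Take coordinates with $v_k=(1,0)$, and replace $g(x,y)$ by $g(x,xy)$. This is a change of variables near $(1,0)$. The Wronskian of a basis of $J_{k-1}\cap H_d$ does not vanish in a generic direction. So the orders in $y$ of the nonzero elements of this space are $0,\dots,j_{k-1}(d)-1$.

Filter $J_{k-1}\cap\mathcal P_d$ and the space of jets by powers of $y$. For $l<m$, the jet map induces on the $l$-th quotients the natural map

$$\operatorname{span}\{x^e:b_l\le e\le d\}\longrightarrow\mathbb R[x]/(x-1)^{m-l}.$$

It is injective if $d+1\le b_l+m-l$ and surjective otherwise. As $b_l+m-l$ is nonincreasing in $l$, the injective maps precede the surjective ones. The ranks therefore add, and the jet map has rank

$$\sum_{l<m}\min\{(d-b_l+1)_+,\ m-l\}.$$

Taking differences in $d$ gives the first formula.

By (2.2), $\ker\lambda_{k-1}$ is also a homogeneous ideal, so the rank formula applies to it. Its numbers $b_l$ are the same, with one exception: for $l=j_{k-1}(d_{k-1})-1$, the value $d_{k-1}$ becomes $d_{k-1}+1$.

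For $d\ge d_{k-1}$, the functional $\lambda_{k-1}$ is nonzero on $L_k\cap\mathcal P_d$ exactly when the two ranks agree. This happens exactly when $d-d_{k-1}\ge(m-l)_+$, which is the second formula. ∎

We close with the two cases of most practical interest.

**Example 4.5.** Let $N=2$ and $p=1$, the information used by Newton's method. For $k=1,\dots,13$ the numbers $j_{k-1}(d_{k-1})$ are

$$1,3,1,5,3,1,7,6,4,2,6,4,2.$$

They give the first sequence in the Introduction. We find $\rho\approx2.2056$ for $s=3$ and $\rho\approx2.3593$ for $s=4$. As $s\to\infty$, $\rho$ increases to approximately $2.3798$.

**Example 4.6.** Let $N=2$ and $p=2$, the information used by method (1.2). For $k=1,\dots,9$ the numbers $j_{k-1}(d_{k-1})$ are

$$1,4,1,7,5,2,7,4,1.$$

They give the second sequence in the Introduction. We find $\rho\approx3.1038$ for $s=4$ and $\rho\approx3.2790$ for $s=6$. As $s\to\infty$, $\rho$ increases to approximately $3.2837$.
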